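\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Rad}{\mathcal R_n^{\rm ad}}
\newcommand{\Run}{\mathcal R_n^{\rm unif}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ave}{ave}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{\bf Minimax Learning of Market Noise from Posted Prices\\
in Doubly Nonparametric Random Utility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

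\begin{document}
\maketitle

\begin{abstract}
A seller posts prices to $n$ customers with valuations $\mu(x)+\eps$ and sees only who buys. The mean utility $\mu$ is an unknown $\beta$-H\"older function of $d$ variables, and the noise distribution $F$ is an unknown $m$-H\"older function. Chen, Chen, Gao and Li (2024) bound the error in $F$ by the one-dimensional rate plus the error in $\mu$, and describe this rate as minimax optimal. We determine the minimax exponent for $F$ and its derivatives for all $m,\beta>0$ and all $d$, both under uniformly random prices and over all adaptive pricing policies.

For $m\ge1$ the exponent for $F$ is $\min\{m/(2m+1),\,m\beta/(2\beta+d),\,\lambda\}$, where $\lambda$ is an explicit exponent for estimating the noise variance. The utility error thus enters through its $m$-th power, and the earlier rate is polynomially suboptimal whenever $m>1$ and $d>\beta/m$. For $m<1$ new exponents appear, and they depend on how prices are set. Adaptive pricing improves the exponent exactly when $m<1$ and $2m+d/\beta>1$. The main lower bound hides the phase of an oscillation in $F$ behind a random utility field, and uses a cluster expansion to control the likelihood of every pricing policy.
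\end{abstract}

\section{Introduction}

Contextual pricing rests on an estimate of demand. A random utility model splits demand into a mean utility, which says how valuations move with the context, and a noise distribution, which gives the shape of the demand curve. The shape is shared by all customers. It determines elasticities and the map from mean utility to optimal price.

\citet{chen2024} proposed to treat both components nonparametrically. They post uniformly random prices, regress sales on contexts to estimate the mean utility, and then regress sales on the residual price to estimate the noise distribution. The error of the first regression is added to that of the second. According to their bound, the one-dimensional shape of demand is as hard to learn as a function of $d$ variables.

This raises two questions. How much of the error in the mean utility must be passed on to the noise distribution? Could a seller learn faster by reacting to past sales? We answer both at the level of exponents, for every smoothness and dimension.

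\subsection{The Model and the Learning Problem}

Customers $t=1,\dots,n$ arrive with i.i.d.\ contexts $x_t$ of density $q$ on $\cX=[0,1]^d$. Their valuations and purchase decisions are
\[
v_t=\mu(x_t)+\eps_t,\qquad y_t=\one\{v_t\ge p_t\},
\]
where $p_t\in[0,B]$ is the posted price. The $\eps_t$ are i.i.d., independent of the contexts, and have mean zero and distribution function $F$. The seller observes $(x_t,p_t,y_t)$. Under \emph{uniform pricing} the $p_t$ are independent $\mathrm{Unif}(0,B)$ variables. Under \emph{adaptive pricing}, $p_t$ is any randomized function of $x_t$ and the past observations.

Let $\mu$ have smoothness $\beta>0$ and $F$ have smoothness $m>0$, as made precise in Section~\ref{sec:theory}. Optimal prices depend on $F'$ as well as $F$, so we fix an integer $0\le k<m$ and study the risk
\[
\sup_{\mu,F,q}\ \EE\,\|\hat F^{(k)}-F^{(k)}\|_\infty .
\]
Its infimum over estimators under uniform pricing is $\Run$. Its infimum over estimators and adaptive policies is $\Rad$. We say that $q$ is \emph{known} if the procedure may depend on it. Throughout,
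\begin{equation}\label{eq:lambda}
r=m-k,\quad D=\frac d\beta,\quad \beta_1=\beta\wedge1,\quad
\lambda=\begin{cases}4\beta/(d+4\beta),& q\text{ known},\\[2pt]
2(\beta+\beta_1)/(d+4\beta_1),& q\text{ unknown}.\end{cases}
\end{equation}

\subsection{Main Contributions}

We show that each minimax risk equals $n^{-\kappa+o(1)}$ and we identify $\kappa$. Table~\ref{tab} gives the result for $k=0$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|l|l|l}
\hline
Paper & Smoothness & Prices & Exponent for $F$\\ \hline
\citet{chen2024} & $m\ge2$, $\beta\in\{2,4\}$ & uniform & $\frac m{2m+1}\wedge\frac{\beta}{2\beta+d}$ at best\\ \hline
This work & $m\ge1$ & either & $\frac m{2m+1}\wedge\frac{m\beta}{2\beta+d}\wedge\lambda$\\
 & $m<1$ & uniform & $\frac m{2m+1}\wedge\frac m2\wedge\frac{m\beta}{((2m+1)\wedge2)\beta+d}$\\
 & $m<1$ & adaptive & $\frac13\wedge\frac m2\wedge\frac{m\beta}{2m\beta+d}$\\ \hline
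\end{tabular}
\caption{Larger exponents are better. The first row is an upper bound on the error. The other rows are exact minimax exponents.}\label{tab}
\end{table}

First, smooth noise can be learned much faster than the mean utility. For $m=\beta=2$, the exponent $2/5$ of a seller who knows $\mu$ is attainable if and only if $d\le6$. The earlier bound gives it only for $d=1$. For $d>6$ the minimax rate is the square of the earlier rate.

Second, rough noise calls for a different method. Where $F$ is steep, a small error in $\mu$ does great damage, but sales at such prices are also very informative about $\mu$. We give an algorithm that alternates between finding the steepest part of the pooled demand curve and using it to align the contexts. It attains the optimal exponent among all pricing policies for every $m<1$.

Third, we prove the matching lower bounds. The usual priors, built from disjoint bumps, leave $\mu$ known between the bumps, and the customers there reveal $F$. Overlapping bumps remove this leak, but the likelihood then no longer factorizes. We bound the likelihood ratio directly, transcript by transcript, which covers adaptive prices as well. A second construction gives the term $\lambda$. It also shows that the variance exponent of \citet{aronow2026} persists when the errors are independent of the covariates, a case that they note is not covered by their lower bound.

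\subsection{Literature and Organization}

\noindent\textbf{Contextual pricing with unknown noise.}
\citet{fan2024} use uniform prices and kernel regression with a linear utility, and \citet{chen2024} extend that approach to nonparametric utilities. Later work includes \citet{tullii2024}, \citet{fan2026} and \citet{chai2026}. These papers study regret. We study how accurately $F$ can be learned, and our lower bounds apply to any policy, whatever revenue it gives up.

\medskip\noindent\textbf{Binary responses and threshold queries.}
Nonparametric identification of binary choice models goes back to \citet{matzkin1992}. \citet{lewbel2011} recover moments of valuations from randomized prices. Without contexts, noisy bisection \citep{karp2007} and the exponent $1/3$ for learning a distribution from price queries \citep{paesleme2023} are known. Gains from adaptive sampling near a steep boundary are familiar in active learning \citep{castro2008}. Here the seller cannot choose the contexts and does not know at which purchase probability demand is steep.

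\medskip\noindent\textbf{Error distributions and functionals in regression.}
When the responses $v_t$ are observed, \citet{akritas2001}, \citet{efromovich2005} and \citet{muller2009} give sufficient conditions for residuals to estimate the error law at the rate available with known errors. The expansion that we invert in Section~\ref{sec:F} is a higher-order form of the measurement error expansion of \citet{chesher1991}. The exponent $4\beta/(d+4\beta)$ is that of quadratic functionals \citep{robins2008}. For a rough design and $\beta>1$, \citet{aronow2026} and \citet{dobriban2026} estimate the variance with exponent $2(\beta+1)/(d+4)$ using corrected close pairs, and the former prove optimality when the error law may depend on $x$. We borrow these pairs. We also borrow the squared partition of unity and the truncated interpolation polynomials from the lower bound of \citet{aronow2026}. The term $m\beta/(2\beta+d)$ is analogous to the rates for nonsmooth functionals in \citet{lepski1999}. The expansion over connected sets is the polymer representation of statistical mechanics \citep{kotecky1986}.

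\medskip\noindent\textit{Organization.}
Section~\ref{sec:est} describes the estimators and Section~\ref{sec:theory} states the results. Appendix~\ref{app:up} proves the upper bounds, Appendix~\ref{app:low} the lower bounds, and Appendix~\ref{app:lem} the lemmas.

\section{Doubly Nonparametric Learning from Posted Prices}\label{sec:est}

A \emph{grid of side $H$} is a partition of $\cX$ into congruent cubes, with $1/H$ rounded to an integer. Polynomial fits in $x$ have degree $\lceil\beta\rceil-1$. The notation $\tO$ hides powers of $\log n$.

\subsection{Mean Utility Function Estimation}

Under uniform pricing, $\EE[jBp_t^{j-1}y_t\mid x_t,v_t]=v_t^j$ for every integer $j\ge1$. The prices are independent, so every polynomial in the valuations has a conditionally unbiased \emph{surrogate}: expand it into monomials and replace each $v_t^j$ by $jBp_t^{j-1}y_t$.

On each cube of a grid, the least squares polynomial fit at $x$ is a weighted sum of the responses in that cube. Call the weights $l_t(x)$. Our pilot $\hat\mu$ is the fit to $By_t$ with $H=n^{-1/(2\beta+d)}$, clipped to the range $[2,B-2]$ of $\mu$. With high probability its uniform error is at most
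\[
\delta=n^{-1/(2+D)}\log n ,
\]
which is the rate of \citet{stone1982} up to a logarithm.

\subsection{Noise Moment Estimation}\label{sec:mom}

We need $\gamma_2=\EE\eps^2$ and $\gamma_3=\EE\eps^3$. Their estimates below are clipped to $[-1,1]$.

\paragraph{Known context density.} With inner products in $L^2(q)$,
\begin{equation}\label{eq:gam}
\gamma_2=\EE v^2-\langle\mu,\mu\rangle,\qquad
\gamma_3=\EE v^3-\langle\mu,\mu^2+\gamma_2\rangle-2\gamma_2\EE v .
\end{equation}
Let $\Pi(x,x')$ be the kernel of the orthogonal projection onto piecewise polynomials on a grid of side $n^{-2/(4\beta+d)}$. Estimate the two inner products by averaging the surrogates of $v_t\Pi(x_t,x_{t'})v_{t'}^j$ over $t\ne t'$, for $j=1,2$. Estimate $\EE v^j$ by averaging surrogates, and substitute in \eqref{eq:gam}.

\paragraph{Unknown context density.} Take
\[
H=(n^{-1}\log^2n)^{1/d},\qquad N=\big\lceil n^{(d-4\beta)_+/(d(d+4\beta_1))}\big\rceil .
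\]
Compute the weights $l_t$ from half of the sample. In each cube, take the first two customers $(x,v)$ and $(x',v')$ of the other half. Keep the cube if $x$ and $x'$ lie in the same one of its $N^d$ congruent subcubes. For a kept cube put
\[
T=v-v'-\sum_t\big(l_t(x)-l_t(x')\big)v_t,\qquad \bar v=\frac{v+v'}2,
\]
and let $S$ be the sum of the squared coefficients of $T$. With $\ave$ denoting the average of surrogates over kept cubes, set
\[
\hat\gamma_2=\ave(T^2/S),\qquad \hat\gamma_3=\ave(T^2\bar v)-\hat\gamma_2\ave(S\bar v).
\]

\subsection{Noise Distribution Estimation}\label{sec:F}

Fix the pilot and put $\Delta=\mu-\hat\mu$. Regressing $1-y_t$ on $p_t-\hat\mu(x_t)$ estimates
\[
G(z)=\EE F(z-\Delta(x)),
\]
the distribution function of $v-\hat\mu(x)$. To recover $F$ from $G$ we need only the distribution of $\Delta(x)$, and its first three moments $\nu_j=\EE\Delta(x)^j$ turn out to be enough. If $\rho_j=\EE(v-\hat\mu(x))^j$, then
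\begin{equation}\label{eq:nu}
\nu_1=\rho_1,\qquad \nu_2=\rho_2-\gamma_2,\qquad \nu_3=\rho_3-3\gamma_2\rho_1-\gamma_3 .
\end{equation}
The reciprocal of the power series $\sum_j\nu_j(-u)^j/j!$ has leading coefficients
\begin{equation}\label{eq:c}
c_0=1,\quad c_1=\nu_1,\quad c_2=\nu_1^2-\nu_2/2,\quad c_3=\nu_1^3-\nu_1\nu_2+\nu_3/6 .
\end{equation}

\begin{algo}[Moment correction]\label{alg1}
Post uniform prices and split the sample into three equal parts.
\begin{enumerate}
\item Compute $\hat\mu$ from the first part and $\hat\gamma_2,\hat\gamma_3$ from the second.
\item Estimate $\rho_j$ by surrogates on the third part. Obtain $\hat\nu_j$ from \eqref{eq:nu}, clip it to $[-\delta^j,\delta^j]$, and obtain $\hat c_j$ from \eqref{eq:c}.
\item Let $K$ be a smooth kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil m\rceil$. With $b=(\log n/n)^{1/(2m+1)}$, let $\hat G(z)$ be the average over the third part of
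\[
(B/b)(1-y_t)\,K\big((z-p_t+\hat\mu(x_t))/b\big).
\]
\item With $j_*=3\wedge(\lceil r\rceil-1)$, output $\hat F^{(k)}=\sum_{j=0}^{j_*}\hat c_j\hat G^{(k+j)}$ on $[-1,1]$, clipped to the known bound on $F^{(k)}$. Outside $[-1,1]$ the function $F$ is known.
\end{enumerate}
\end{algo}

\subsection{Price Selection for Rough Noise}\label{sec:rough}

Let $m<1$. Choose an accuracy $a$ with $I=1/a$ an integer, and put $h=a^{1/m}$. Take a grid of $O(h^{-D})$ \emph{cells} on each of which $\mu$ is within $h$ of a polynomial. Cut each cell into $K_0^d$ congruent \emph{subcells}, where $K_0$ is a large constant.

Let $\tilde\mu$ be the current fit, and let $U$ be a subcell or all of $\cX$. Write $G_U$ for the distribution function of $v-\tilde\mu(x)$ given $x\in U$. A \emph{probe} at $(U,z)$ is an estimate that is meant to lie in
\begin{equation}\label{eq:probe}
[\,G_U(z)-a/2,\ G_U(z+h)+a/2\,].
\end{equation}
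Under adaptive pricing, offer $\tilde\mu(x)+z$, clipped to $[0,B]$, to the next $\lceil a^{-2}\log^2n\rceil$ customers in $U$, and record the fraction who decline. Under uniform pricing, take one fresh batch for each fit $\tilde\mu$, and average
\begin{equation}\label{eq:uprobe}
h^{-1}\big[B(1-y_t)\one\{p_t\in E_t\}+|E_t\cap(B,\infty)|\big],\qquad E_t=\tilde\mu(x_t)+[z,z+h],
\end{equation}
over its customers in $U$. For $1\le i<I$, bisection on $h\mathbb Z\cap[-n,n]$ uses $O(\log n)$ probes to find a point $z=z_i(U)$ such that the probe at $z$ is below $ia$ and the probe at $z+h$ is at least $ia$.

\begin{algo}[Alignment on the steepest band]\label{alg2}
Start from $\tilde\mu=0$ and repeat the following $\lceil\log_2(1/h)\rceil$ times.
\begin{enumerate}
\item Compute all $z_i(\cX)$. Let $i_*$ minimize $z_{i+K_0}(\cX)-z_{i-1}(\cX)$ over $2\le i<I-K_0$.
\item For all subcells $U$ in parallel, compute $\bar z(U)=K_0^{-1}\sum_{i=i_*}^{i_*+K_0-1}z_i(U)$.
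\item On each cell, replace $\tilde\mu$ by a best uniform polynomial approximation to the function that equals $\tilde\mu+\bar z(U)$ on each subcell $U$.
\end{enumerate}
Then compute all $z_i(\cX)$ once more. Let $\hat z$ be the average of $By_t-\tilde\mu(x_t)$ over $\lfloor n/2\rfloor$ new customers with uniform prices. Output $\hat F(z)=a\,\#\{i:z_i(\cX)-\hat z\le z\}$.
\end{algo}

Either algorithm outputs zero if a step is undefined or it runs out of customers.

\section{Theoretical Guarantees}\label{sec:theory}

For $s>0$, the norm $\|\cdot\|_{C^s}$ bounds all derivatives of order at most $\lceil s\rceil-1$, together with the H\"older constants of exponent $s-\lceil s\rceil+1$ of the highest ones. Fix $B>4$ and a constant $L$ that is sufficiently large in terms of $m,\beta,d,B$.

\begin{assumption}[Mean utility]\label{a1}
$\|\mu\|_{C^\beta(\cX)}\le L$ and $2\le\mu\le B-2$.
\end{assumption}
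\begin{assumption}[Noise]
$F$ has mean zero, is supported in $[-1,1]$, and satisfies $\|F\|_{C^m(\RR)}\le L$.
\end{assumption}
\begin{assumption}[Contexts]\label{a3}
$1/2\le q\le2$ on $\cX$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $m,\beta>0$, $d\ge1$ and $0\le k<m$, and let $r,D,\lambda$ be as in \eqref{eq:lambda}. For $m\ge1$ define
\[
\kappa^{\rm ad}=\kappa^{\rm unif}=\min\Big\{\frac r{2m+1},\ \frac r{2+D},\ \lambda\Big\}.
\]
For $m<1$ define
\[
\kappa^{\rm ad}=\min\Big\{\frac13,\ \frac m2,\ \frac m{2m+D}\Big\},\qquad
\kappa^{\rm unif}=\min\Big\{\frac m{2m+1},\ \frac m2,\ \frac m{((2m+1)\wedge2)+D}\Big\}.
\]
Over the class given by Assumptions~\ref{a1}--\ref{a3}, with $q$ known or unknown, there is a constant $C$ such that for every $\eta>0$ and all sufficiently large $n$,
\[
n^{-\kappa^{\rm ad}-\eta}\le\Rad\le n^{-\kappa^{\rm ad}}(\log n)^C,\qquad
n^{-\kappa^{\rm unif}-\eta}\le\Run\le n^{-\kappa^{\rm unif}}(\log n)^C .
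\]
\end{theorem}

\subsection{Convergence Rates of the Estimators}

\begin{theorem}\label{thm:up1}
For every $m>0$, Algorithm~\ref{alg1} has risk $\tO\big(n^{-r/(2m+1)}+n^{-r/(2+D)}+n^{-\lambda}\big)$.
\end{theorem}

\begin{theorem}\label{thm:up2}
Let $m<1$. With a suitable $a$, Algorithm~\ref{alg2} has risk $\tO(n^{-1/3}+n^{-m/2}+n^{-m/(2m+D)})$ under adaptive pricing, and risk $\tO(n^{-m/2}+n^{-m/(2m+1+D)})$ under uniform pricing.
\end{theorem}

\subsection{Lower Bounds}

The first bound says that no seller can resolve features of $F$ that are finer than the local uncertainty in $\mu$.

\begin{theorem}\label{thm:res}
Let $s=(2m)\wedge2$ for adaptive pricing and $s=(2m+1)\wedge2$ for uniform pricing. For every $\eta>0$ and large $n$, the minimax risk is at least $n^{-r/(s+D)-\eta}$. This holds even if $q$ is uniform and the seller sees all contexts in advance.
\end{theorem}

The second says that small fluctuations of $\mu$ can pass for noise.

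\begin{theorem}\label{thm:var}
Let $d>4\beta$. For every $\eta>0$ and large $n$, the minimax risk is at least $n^{-\lambda-\eta}$, even if the seller observes the valuations. The same bound holds for estimating $\gamma_2$.
\end{theorem}

The remaining terms arise already when $\mu$ is constant.

\begin{lemma}\label{lem:one}
If $m\ge1$, then $\Rad\gtrsim n^{-r/(2m+1)}$. If $m<1$, then $\Rad\gtrsim n^{-1/3}+n^{-m/2}$ and $\Run\gtrsim n^{-m/(2m+1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds follow from the last three results and $\Run\ge\Rad$. When $d\le4\beta$ we have $\lambda\ge1/2>r/(2m+1)$, so Theorem~\ref{thm:var} is not needed. Theorem~\ref{thm:up1} gives the upper bounds for $m\ge1$. It also covers uniform pricing with $1/2\le m<1$, because $\lambda\ge2\beta/(d+4\beta)>1/(2+D)$. Theorem~\ref{thm:up2} covers adaptive pricing with $m<1$ and uniform pricing with $m<1/2$.
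\end{proof}

\begin{remark}[When the unknown utility costs nothing]
For $m\ge1$ and $k=0$, the one-dimensional exponent $m/(2m+1)$ is attainable if and only if $d\le(2m-1)\beta$ and $\lambda\ge m/(2m+1)$. For $m=\beta=4$ this means $d\le18$ if $q$ is unknown and $d\le20$ if it is known. A bound that is linear in the error of $\hat\mu$ requires $d\le\beta/m$. For $m>1$ and $d>\beta/m$, all three terms in $\kappa^{\rm unif}$ exceed $\beta/(2\beta+d)$, so such a bound is not minimax.
\end{remark}

\begin{remark}[When adaptive prices help]
Comparing the formulas gives $\kappa^{\rm ad}>\kappa^{\rm unif}$ if and only if $m<1$ and $2m+D>1$. Informally, a utility shift of size $A$ at a steep point of $F$ yields information $A^{2m}$ from a customer priced at that point. Uniform prices hit the point with probability of order $A$, which leaves $A^{2m+1}$, while the smooth part of $F$ supplies $A^2$. These are the powers $s$ in Theorem~\ref{thm:res}.
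\end{remark}

\section{Conclusion}

Beyond its one-dimensional cost, learning the noise distribution from posted prices is limited by the local resolution of the mean utility and by the accuracy of the noise variance. Uniform exploration has the optimal exponent whenever $m\ge1$, provided that the kernel estimator is corrected. For rougher noise, prices should be steered toward the steep part of demand. Our bounds leave a factor $n^{o(1)}$ undetermined. The algorithms use the values of $m$ and $\beta$ and require prices that cover the range of valuations, and we make no claim about their regret.

\appendix

\section{Proof of the Upper Bounds (Theorems~\ref{thm:up1} and~\ref{thm:up2})}\label{app:up}

In all proofs $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or on the member of the class. ``With high probability'' means outside an event of probability $O(n^{-2})$. The estimators are bounded, so such events are negligible. The next two lemmas are proved in Appendix~\ref{app:lem}.

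\begin{lemma}\label{lem:ls}
Take a sample of size proportional to $n$ and a grid with $nH^d\gtrsim\log^2n$. With high probability, each cube contains some number $n_c\gtrsim nH^d$ of contexts, and its least squares weights reproduce polynomials and satisfy $|l_t|+H|\nabla l_t|\le C/n_c$ on the cube. Moreover, $\|\hat\mu-\mu\|_\infty\le\delta$ with high probability.
\end{lemma}

\begin{lemma}\label{lem:mom}
For $j=2,3$, $\ \EE|\hat\gamma_j-\gamma_j|=\tO(n^{-1/2}+n^{-\lambda})$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:up1}}

Condition on a pilot with $\|\Delta\|_\infty\le\delta$.

\medskip\noindent\emph{Step 1. Estimate $G$.}
Given $x_t$, the variable $p_t-\hat\mu(x_t)$ has density $1/B$ on $[-2,2]$. Hence $\EE\hat G(z)=\int K(u)G(z-bu)\,du$ for $|z|\le3/2$. Also $\|G\|_{C^m}\le L$, because $G$ is a mixture of translates of $F$. So for $j<m$ the bias of $\hat G^{(j)}$ is $O(b^{m-j})$. Its summands are $O(b^{-j-1})$, have variance $O(b^{-2j-1})$, and are $O(b^{-j-2})$-Lipschitz in $z$. Bernstein's inequality on a grid of polynomial size gives, with high probability,
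\begin{equation}\label{eq:G}
\sup_{|z|\le1}|\hat G^{(j)}(z)-G^{(j)}(z)|\le Cb^{m-j},\qquad 0\le j<m .
\end{equation}

\noindent\emph{Step 2. Invert the convolution.}
For $j\le j_*$, Taylor's formula gives, uniformly in $z$,
\[
G^{(k+j)}=\sum_{i=0}^{j_*-j}\frac{(-1)^i\nu_i}{i!}F^{(k+j+i)}+O(\delta^{(r\wedge4)-j}).
\]
Multiply by $c_j=O(\delta^j)$ and sum over $j$. By the definition of the $c_j$, the terms with $1\le i+j\le j_*$ cancel. Therefore
\begin{equation}\label{eq:inv}
\sum_{j\le j_*}c_jG^{(k+j)}=F^{(k)}+O(\delta^{r\wedge4}).
\end{equation}

\noindent\emph{Step 3. Combine the errors.}
The $\rho_j$ are estimated at rate $n^{-1/2}$, and clipping cannot increase the error of $\hat\nu_j$. Lemma~\ref{lem:mom} thus gives $\EE|\hat c_j-c_j|=\tO(n^{-1/2}+n^{-\lambda})$. Clipping also gives $|\hat c_j|\le C\delta^j$. By \eqref{eq:G} and \eqref{eq:inv}, the risk is at most
\[
C\sum_{j\le j_*}\delta^jb^{r-j}+\tO(n^{-1/2}+n^{-\lambda})+C\delta^{r\wedge4}.
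\]
Finally, $\delta^jb^{r-j}\le\delta^r+b^r$, $\ n^{-1/2}\le b^r$, and $4/(2+D)>4\beta/(d+4\beta)\ge\lambda\wedge\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:up2}}

\noindent\emph{Step 1. Cost of the probes.}
Under adaptive pricing, Hoeffding's inequality shows that each probe satisfies \eqref{eq:probe} except with probability $2e^{-c\log^2n}$. The probes on $\cX$ use $\tO(a^{-3})$ customers in total. Each subcell needs $\tO(a^{-2})$ customers and has probability at least $ch^D$. So $\tO(a^{-2}h^{-D})$ arrivals serve all subcells with high probability. We can therefore take
\[
a=\tO(n^{-1/3}+n^{-m/(2m+D)}).
\]
Under uniform pricing, given $x_t\in U$, the variable \eqref{eq:uprobe} has mean $h^{-1}\int_z^{z+h}G_U$, and its size and variance are $O(1/h)$. By Bernstein's inequality and a union bound over $(U,z)$, one batch of $\tO(a^{-2}h^{-1-D})$ customers makes all probes for the current fit valid. There are $O(\log n)$ batches, so we can take $a=\tO(n^{-m/(2m+1+D)})$. From now on assume that all probes are valid.

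\medskip\noindent\emph{Step 2. Accuracy of bisection.}
Let $Q_i=\inf\{z:F(z)\ge(i-\frac12)a\}$ for $1\le i\le I$, and put $\Delta=\mu-\tilde\mu$. Step 3 shows inductively that $\Delta$ stays bounded, so the search range is wide enough. For $z=z_i(U)$, \eqref{eq:probe} gives $G_U(z)<(i+\frac12)a$ and $G_U(z+2h)\ge(i-\frac12)a$. Since $F(\cdot-\sup_U\Delta)\le G_U\le F(\cdot-\inf_U\Delta)$,
\begin{equation}\label{eq:quant}
Q_i+\inf_U\Delta-2h\le z_i(U)\le Q_{i+1}+\sup_U\Delta .
\end{equation}

\noindent\emph{Step 3. Each round halves the oscillation.}
Write $\osc=\sup-\inf$, and let
\[
e=\osc_{\cX}\Delta,\qquad w=\min_{2\le i<I-K_0}(Q_{i+K_0+1}-Q_{i-1}).
\]
By \eqref{eq:quant},
\[
Q_{i+K_0}-Q_i-e-2h\le z_{i+K_0}(\cX)-z_{i-1}(\cX)\le Q_{i+K_0+1}-Q_{i-1}+e+2h .
\]
Hence $Q_{i_*+K_0}-Q_{i_*}\le w+2e+4h$. Let $\bar Q$ be the average of $Q_{i_*},\dots,Q_{i_*+K_0-1}$, which does not depend on $U$. When we average \eqref{eq:quant}, the gaps $Q_{i+1}-Q_i$ telescope. So for $x\in U$,
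\begin{equation}\label{eq:loc}
|\tilde\mu(x)+\bar z(U)-\mu(x)-\bar Q|\le\osc_U\Delta+2h+(w+2e+4h)/K_0 .
\end{equation}
On each cell, $\Delta$ is within $h$ of a polynomial whose oscillation is at most $e+2h$. Equivalence of norms on polynomials modulo constants gives $\osc_U\Delta\le C_0(e+2h)/K_0+2h$, with $C_0=C_0(\beta,d)$. Thus \eqref{eq:loc} is at most $e_1=(C_0+2)e/K_0+C(w+h)$.

On each cell $\mu+\bar Q$ is within $h$ of a polynomial, so the new fit is within $2e_1+h$ of $\mu+\bar Q$. Choose $K_0\ge8(C_0+2)$. The new oscillation is then at most $e/2+C(w+h)$. The new $\Delta$ remains bounded, since $|\bar Q|\le1$ and $w\le2$. Initially $e\le B$, so after the last round $e\le C(w+h)$.

\medskip\noindent\emph{Step 4. Error of the output.}
With high probability, $|\hat z-\EE\Delta(x)|\le n^{-1/2}\log n$. Put $e_2=e+2h+n^{-1/2}\log n$. By \eqref{eq:quant}, $z_i(\cX)-\hat z\in[Q_i-e_2,Q_{i+1}+e_2]$, and so
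\[
F(z-e_2)-2a\le\hat F(z)\le F(z+e_2)+a .
\]
An interval of $F$-mass greater than $(K_0+3)a$ contains $K_0+3$ consecutive $Q_i$, so its length is at least $w$. Hence any interval of length $O(w)$ has mass $O(a)$. The H\"older condition handles the rest of $e_2$. Since $h^m=a$, we obtain $\|\hat F-F\|_\infty\le Ca+C(n^{-1/2}\log n)^m$. \qed

\section{Proof of the Lower Bounds (Theorems~\ref{thm:res} and~\ref{thm:var})}\label{app:low}

We use Le Cam's method \citep[Chapter~2]{tsybakov2009}. Suppose that two priors lie in the class with probability $1-o(1)$ and have fixed noise laws $F$ and $\tilde F$. If the two laws of the data are at total variation distance at most $1/2$, then the risk is at least $c\|F^{(k)}-\tilde F^{(k)}\|_\infty$. It suffices to prove each theorem with a fixed multiple of $\eta$ in place of $\eta$. Constants may depend on $\eta$.

\paragraph{A base distribution.}
Let $F_0(z)=1/(1+e^{-\tan\pi z})$ for $|z|<1/2$, extended by $0$ and $1$. It is a symmetric distribution. Write $f_0$ for its density. With $u=\tan\pi z$ we have $f_0=\pi(1+u^2)F_0(1-F_0)$. By induction, for $i\ge1$, $F_0^{(i)}$ is $F_0(1-F_0)$ times a polynomial in $(u,F_0)$ of degree at most $2i$ in $u$. Since $F_0(1-F_0)\le e^{-|u|}$, it follows that $F_0\in C^\infty(\RR)$ and
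\begin{equation}\label{eq:F0}
|F_0^{(i)}|\le C_i(\log n)^{2i}\big(F_0(1-F_0)+n^{-2}\big),\qquad \int\frac{(F_0^{(i)})^2}{f_0}<\infty .
\end{equation}
For the first bound, treat $|u|\le3\log n$ and $|u|>3\log n$ separately.

Fix an even function $g\in C_c^\infty(-\frac14,\frac14)$ with $0\le g\le1$ and $g=1$ near $0$. For $\omega\ge1$ and $0<A<1$, define
\[
H_\phi(z)=F_0(z)+c\,\omega^{-(m\vee1)}g(z)\sin(\omega z+\phi),\qquad
F_{A,\phi}(z)=(1-A^m)F_0(z)+A^mH_\phi(z/A).
\]
For small $c$ these are distribution functions, with $C^m$ norms bounded uniformly in $A,\omega,\phi$. For $\phi\in\{0,\pi\}$ they are symmetric and so have mean zero. Moreover,
\begin{equation}\label{eq:sep}
\|F_{A,0}^{(k)}-F_{A,\pi}^{(k)}\|_\infty\gtrsim A^r\omega^{-(m\vee1)} .
\end{equation}

\paragraph{A partition of unity.}
Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)^2=1$. For an integer $M$ and a vertex $j\in\{0,\dots,M\}^d$, put $\chi_j(x)=\chi(Mx-j)$. In the next two proofs, $A=cM^{-\beta}$ with $c$ small.

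\subsection{Proof of Theorem~\ref{thm:res}}

Let $q$ be uniform, let $\omega=n^\eta$, and choose $M$ so that $A\asymp n^{-1/(s+D)-\eta}$. Fix an integer $J$, independent of $n$, with $\omega^J\ge nM^d$. Let the $\theta_j$ be i.i.d.\ with a density $\varpi\in C_c^\infty(-1,1)$, and put
\[
\mu_\theta=B/2+A\sum_j\theta_j\chi_j^2 .
\]
Every $\mu_\theta$ satisfies Assumption~\ref{a1}. Flip each $y_t$ independently with probability $n^{-2}$ before the seller sees it. This changes the law of the transcript by at most $1/n$ in total variation. Let $P_\phi$ be the resulting law, averaged over $\theta$, when the noise law is $F_{A,\phi}$. By \eqref{eq:sep}, it suffices to show that $\mathrm{TV}(P_0,P_\pi)\to0$ uniformly over policies.

\medskip\noindent\emph{Step 1. One observation.}
Let $\ell_t(\theta,\phi)$ be the probability of the recorded outcome given $(x_t,p_t)$. Put
\[
u_t=\frac{\ell_t(\theta,\phi)}{\ell_t(0,0)}-1,\qquad z_t=p_t-\mu_\theta(x_t),\qquad
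\cD=\sum_j\frac{\partial}{\partial\theta_j}+\omega\frac\partial{\partial\phi}.
\]
Since $\sum_j\chi_j^2=1$, we have $\cD z_t=-A$, and therefore
\[
\cD(\omega z_t/A+\phi)=0 .
\]
Thus $\cD$ never differentiates the fast oscillation, and it produces no factor $\omega$.

If $|p_t-B/2|\le2A$, then $\ell_t=\frac12+O(A^{m\wedge1})$, and $|\cD^iu_t|\le CA^{m\wedge1}$ for $0\le i\le J$. Otherwise $H_\phi(z_t/A)$ is identically $0$ or identically $1$ as $(\theta,\phi)$ varies. In that case $\ell_t$ is a function of $z_t$ alone, with $\ell_t\gtrsim F_0(z_t)(1-F_0(z_t))+n^{-2}$. By \eqref{eq:F0}, its $i$-th derivative is at most $C(\log n)^{2i}\ell_t$ in absolute value. As $z_t$ ranges over an interval of length $2A$, we get $|\cD^iu_t|\le CA\log^2n$. Hence
\begin{equation}\label{eq:sig}
|\cD^iu_t|\le\sigma_t,\qquad 0\le i\le J .
\end{equation}
Here we take $\sigma_t=CA^{m\wedge1}\log^2n$, except that under uniform pricing we take $\sigma_t=CA\log^2n$ when $|p_t-B/2|>2A$.

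\medskip\noindent\emph{Step 2. One cell.}
Call the cubes $U$ of the grid of side $1/M$ cells. With probability $1-o(1)$, each cell has at most $C(nA^D+\log n)$ customers. Under uniform pricing, at most $C(nA^{D+1}+\log n)$ of them have $|p_t-B/2|\le2A$. Condition on such contexts, and under uniform pricing also on the prices. The $\sigma_t$ are now deterministic, and for every cell
\[
\sum_{x_t\in U}\sigma_t^2=\tO\big(nA^{D+s}+A^{2(m\wedge1)}\big)\le n^{-c}.
\]
Let the true parameter be $(\theta^*,0)$, and fix $(\theta,\phi)$. Summing over the two outcomes gives $\sum_y\ell_t(0,0)\cD^iu_t=0$. The true outcome probabilities are $\ell_t(0,0)(1+u_t(\theta^*,0))$. So, given the past and $p_t$, the mean of $\cD^iu_t$ is $O(\sigma_t^2)$. By \eqref{eq:sig}, also $\cD^i\log(1+u_t)=\cD^iu_t+O(\sigma_t^2)$. Azuma's inequality now gives
\[
\Big|\cD^i\sum_{x_t\in U}\log(1+u_t)\Big|\le n^{-c/4}
\]
except with probability $2\exp(-c'n^{c/2})$. This sum depends only on $\phi$ and on the $2^d$ coefficients at the vertices of $U$, and its Lipschitz constant is polynomial in $n$. Take a union bound over $i$, over cells, and over a net of polynomial size. Define
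\[
\xi_U(\theta,\phi)=\prod_{x_t\in U}(1+u_t)-1 .
\]
Then there is a sequence $\epsilon_n\to0$ for which the event
\[
\mathcal E=\big\{|\cD^i\xi_U(\theta,\phi)|\le\epsilon_n\text{ for all }U,\theta,\phi\text{ and }0\le i\le J\big\}
\]
has $P_0(\mathcal E)\to1$, uniformly over policies. This event depends only on the transcript. Fix a transcript in $\mathcal E$.

\medskip\noindent\emph{Step 3. One cluster.}
For a nonempty set $S$ of cells with vertex set $V(S)$, define
\[
W_S(\phi)=\int\prod_{U\in S}\xi_U(\theta,\phi)\prod_{j\in V(S)}\varpi(\theta_j)\,d\theta_j .
\]
The integrand is smooth and compactly supported in $\theta$, so its $\theta$-derivatives integrate to zero. Consequently
\[
\omega^JW_S^{(J)}(\phi)=\int\cD^J\Big[\prod_{U\in S}\xi_U\prod_{j\in V(S)}\varpi(\theta_j)\Big]d\theta .
\]
The product rule gives at most $((2^d+1)|S|)^J$ terms. In each, at most $J$ of the densities are differentiated, so its integral is at most $C\epsilon_n^{|S|}$ in absolute value. The function $W_S$ is $2\pi$-periodic, so each of its derivatives has a zero, and $\|W_S'\|_\infty\le(2\pi)^{J-1}\|W_S^{(J)}\|_\infty$. Thus
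\begin{equation}\label{eq:W}
\|W_S'\|_\infty\le C\omega^{-J}|S|^J\epsilon_n^{|S|},
\end{equation}
with $C$ independent of $S$.

\medskip\noindent\emph{Step 4. The whole transcript.}
Let $\mathcal Z(\phi)=\EE_\theta\prod_U(1+\xi_U)$. The factors contributed by the contexts and the policy do not depend on $(\theta,\phi)$. Hence $dP_\pi/dP_0=\mathcal Z(\pi)/\mathcal Z(0)$.

Call two cells adjacent if they share a vertex. Distinct connected components of a set of cells involve disjoint coefficients. Expanding the product therefore gives
\[
\mathcal Z=\sum_{\mathcal U}\ \prod_{S\text{ component of }\mathcal U}W_S,
\]
where $\mathcal U$ runs over all sets of cells. Differentiate, and collect the terms in which a given $S$ is differentiated:
\[
\mathcal Z'=\sum_{S\text{ connected}}W_S'\ \EE_\theta\prod_{U\notin\bar S}(1+\xi_U).
\]
Here $\bar S$ consists of $S$ and its adjacent cells, so $|\bar S|\le3^d|S|$. Since $1+\xi_U\ge1/2$, the last expectation lies in $[0,2^{3^d|S|}\mathcal Z]$. There are at most $M^d9^{di}$ connected sets of size $i$, because each is the range of a walk of $2i$ steps around a spanning tree, with pauses allowed. By \eqref{eq:W},
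\[
|(\log\mathcal Z)'|\le CM^d\omega^{-J}\sum_{i\ge1}i^J\big(9^d2^{3^d}\epsilon_n\big)^i\le C/n .
\]
So $dP_\pi/dP_0=1+O(1/n)$ on $\mathcal E$, and $\mathrm{TV}(P_0,P_\pi)\le P_0(\mathcal E^c)+O(1/n)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

A seller who observes all $(x_t,v_t)$ can simulate any policy, so we work with these data. Fix a large integer $J=J(\eta)$ and a constant $c_*>0$ with $(1-c_*)^{(J+1)2^d}\ge1/2$. Let $Z$ be a bounded variable with an atom at zero whose first $J$ moments are those of $N(0,1)$. Gauss--Hermite quadrature with an odd number of nodes provides one.

Let $\eps^0\sim F_0$. The noise is $\eps^0+\sqrt\tau Z$ under hypothesis 0 and $\eps^0$ under hypothesis 1, where $\tau\le A^2$. The variances differ by $\tau$. The $k$-th derivatives of the distribution functions differ by $\frac\tau2F_0^{(k+2)}+O(\tau^{3/2})$. It remains to make the hypotheses indistinguishable with $\tau=n^{-\lambda-O(\eta)}$. We will have $M\ge n^{1/d+\eta}$.

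\medskip\noindent\emph{Step 1. Form of the priors.}
Let $\Omega_j=\{x\in\cX:Mx-j\in(-1,1)^d\}$. Independently for each $j$, draw a polynomial $P_j$ and a function $a_j:\Omega_j\to(0,1]$, extended by $1$ outside $\Omega_j$. Set
\[
\mu=B/2+\sum_j\chi_jP_j,\qquad q\propto\prod_ja_j .
\]
For points $x_t\in\Omega_j$, put $Y_{tj}=P_j(x_t)+\sqrt\tau Z_{tj}$ under hypothesis 0 and $Y_{tj}=P_j(x_t)$ under hypothesis 1. The $Z_{tj}$ are independent copies of $Z$. Steps 3 and 4 construct priors, and a notion of a \emph{bad} configuration of points, with these properties.
\begin{itemize}
\item[(i)] With probability $1-o(1)$, $\mu$ satisfies Assumption~\ref{a1} and $\prod_ja_j\ge1/2$. Then $1/2\le q\le2$.
\item[(ii)] $\EE|Y_{tj}|^{J+1}\le CA^{J+1}$. Under hypothesis 1, with probability at least $c$, we have $P_j=0$ and $a_j=1-c_*$ on $\Omega_j$.
\item[(iii)] Take at most $J$ distinct points in $\Omega_j$, a subset $I$ of them, and exponents with $\sum_t\alpha_t\le J$. The moment $\EE\prod_{t\in I}a_j(x_t)Y_{tj}^{\alpha_t}$ differs between the hypotheses by $O(\tau)$, and it is the same under both unless the configuration is bad.
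\end{itemize}

\noindent\emph{Step 2. Distance between the hypotheses.}
Draw $4n$ uniform points. Each $j$ accepts each point $x$ independently with probability $a_j(x)$. Reveal the points accepted by every $j$, with their valuations. By (i), this supplies at least $n$ i.i.d.\ observations from the model with probability $1-o(1)$. So it suffices to compare these enlarged experiments. The probability that some $\Omega_j$ contains more than $J$ points is at most $Cn(nM^{-d})^J=o(1)$.

Under hypothesis 0, replace the noise term $\sqrt\tau Z$ of customer $t$ by $\sqrt\tau\sum_j\chi_j(x_t)Z_{tj}$. The first $J$ moments are unchanged because $\sum_j\chi_j^2=1$. By Taylor expansion of $f_0$ in $L^1$, the total cost in variation distance is $O(nA^{J+1})=o(1)$. Under both hypotheses we now have
\[
v_t=B/2+\eps^0_t+\sum_j\chi_j(x_t)Y_{tj}.
\]

Divide the vertices into $2^d$ classes by the parity of their coordinates. The sets $\Omega_j$ in one class partition $\cX$ up to a null set. Switch from hypothesis 0 to hypothesis 1 one class at a time. For one switch, condition on the $4n$ points and on all variables attached to the other classes. The data are then a function of independent blocks, one for each $j$ in the class. Block $j$ consists of the set $I_0$ of points in $\Omega_j$ that $j$ accepts and the values $\eps_t^0+\chi_j(x_t)Y_{tj}$ for $t\in I_0$. Its density under hypothesis $\iota$ is
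\[
\pi_\iota(I_0,z)=\EE_\iota\prod_{t\in I_0}a_j(x_t)f_0\big(z_t-\chi_j(x_t)Y_{tj}\big)\prod_{x_t\in\Omega_j,\ t\notin I_0}(1-a_j(x_t)).
\]
Expand the last product, and apply Taylor's formula of total order $J$ to $f=\prod_{t\in I_0}f_0(z_t)$. By (ii) and (iii), $\pi_1-\pi_0=T_1+T_2$, where $\|T_2\|_1\le CA^{J+1}$ and $T_1$ is a combination of derivatives of $f$ with coefficients $O(\tau)\one\{\text{bad}\}$. By (ii), $\pi_1\ge cf$. Considering whether $|T_1|\ge|T_2|$ gives
\[
(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le\frac{(\pi_1-\pi_0)^2}{\pi_1+\pi_0}\le\frac{4T_1^2}{cf}+2|T_2|,
\]
with $0/0=0$. By \eqref{eq:F0}, the squared Hellinger distance of the block is at most $C\tau^2\one\{\text{bad}\}+CA^{J+1}$. This distance is subadditive over independent blocks, and at most $4n$ blocks in a class are nonempty. Let $N_{\rm bad}$ count the sets $\Omega_j$ that hold a bad configuration of at most $J$ points. Summing over the switches,
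\begin{equation}\label{eq:tv}
\mathrm{TV}\le o(1)+C\big(\tau^2\,\EE N_{\rm bad}\big)^{1/2}.
\end{equation}

\noindent\emph{Step 3. Uniform contexts.}
Take $M=\lceil n^{2/(4\beta+d)+\eta}\rceil$, $\tau=A^2$, and $a_j=1-c_*$ on $\Omega_j$. Then $q$ is uniform. Let $P_j=0$ under hypothesis 0, and let $P_j$ be a constant distributed as $\sqrt\tau Z$ under hypothesis 1. Call a configuration bad if it has at least two points. Properties (i)--(iii) are immediate, and $\tau^2\EE N_{\rm bad}\le Cn^2M^{-4\beta-d}\to0$. Since $\tau\asymp n^{-4\beta/(d+4\beta)-2\beta\eta}$, this proves the theorem when $q$ is known or $\beta\le1$.

\medskip\noindent\emph{Step 4. Unknown contexts.}
Let $\beta>1$. We use the following lemma, proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:signed}
For $R\ge2$ there is a signed measure $\Lambda$ of total variation at most $CR^2(\log R)^J$ on pairs $(a,P)$, where $a:[-1,1]^d\to[1-c_*,1]$ and $P$ is a polynomial of degree at most $J$ bounded by $1$ on $[-1,1]^d$, with the following property. For $0\le l,i\le J$, distinct points $x_1,\dots,x_l$ and $u\in\RR^l$,
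\begin{equation}\label{eq:signed}
\int\prod_{t\le l}a(x_t)\Big(\sum_{t\le l}u_tP(x_t)\Big)^i\,d\Lambda=\one\{i=2\}\sum_{t\le l}w_tu_t^2 .
\end{equation}
The weights $w_t=w_t(x_1,\dots,x_l)$ lie in $[0,1]$, and $w_t=1$ if $\prod_{t'\ne t}|x_t-x_{t'}|\ge C/R$.
\end{lemma}

Work in the coordinates $Mx-j$ on $\Omega_j$, and take
\[
M=\lceil n^{1/d+\eta}\rceil,\qquad R=n^{(d-4\beta)/(d(d+4))},\qquad \tau=A^2R^{-2}n^{-\eta}.
\]
Write $\tau A^{-2}\Lambda=\Lambda_1-\Lambda_0$ in Jordan form. Both parts have mass at most $n^{-\eta/2}$, and their masses are equal by \eqref{eq:signed} with $l=i=0$. Under hypothesis $\iota$, draw a Poisson process of pairs $(a,P)$ with intensity $\Lambda_\iota$, and set
\[
a_j=(1-c_*)\prod a,\qquad P_j=A\sum P,
\]
where the product and the sum run over the points of the process. For large $J$, with probability $1-o(1)$ no $j$ receives more than $J$ pairs. This gives (i). Property (ii) holds because the Poisson count has bounded moments and is zero with probability $1-o(1)$.

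For (iii), the exponential formula for Poisson processes gives
\[
\EE_\iota\prod_{t\in I}a_j(x_t)e^{u_tP_j(x_t)}
=(1-c_*)^{|I|}\exp\int\Big(\prod_{t\in I}a(x_t)e^{Au_tP(x_t)}-1\Big)d\Lambda_\iota .
\]
View both sides as power series in $u$ modulo terms of degree above $J$. Their coefficients are bounded. By \eqref{eq:signed}, the series for $\iota=1$ equals the series for $\iota=0$ times $\exp(\frac\tau2\sum_tw_tu_t^2)$. Under hypothesis 0, the variables $Z_{tj}$ supply the factor $\exp(\frac\tau2\sum_tu_t^2)$. So (iii) holds if we call a configuration bad when some subset $I$ has some $w_t\ne1$.

Given $x_t$ and the number of points in $\Omega_j$, the variables $|x_t-x_{t'}|^d$ are independent and bounded, with bounded densities. A product of at most $J$ of them is below $CR^{-d}$ with probability $O(R^{-d}\log^Jn)$. At most $Cn$ of the sets $\Omega_j$ are occupied, so
\[
\tau^2\EE N_{\rm bad}\le Cn^{1-4\beta/d}R^{-d-4}\,n^{-2\eta}\log^Jn=Cn^{-2\eta}\log^Jn\to0 .
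\]
Since $\tau\asymp n^{-2(\beta+1)/(d+4)-(2\beta+1)\eta}$, the bound \eqref{eq:tv} completes the proof. \qed

\section{Proof of Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:one}}

Let $q$ be uniform, and let $\mu=B/2$ unless stated otherwise. In each pair below, the purchase probabilities differ only where they are bounded away from $0$ and $1$. By the chain rule, the Kullback--Leibler divergence of the transcripts is then at most $C$ times the expected sum of the squared differences of these probabilities. We make it small by the choice of $c$ and apply Pinsker's inequality.

Let $\bar m=m\vee1$ and $h=n^{-1/(2\bar m+1)}$. Place $\lfloor1/(2h)\rfloor$ disjoint intervals of length $h$ in $[-\frac14,\frac14]$. Under $F_0$ and any given policy, one of them, with center $z_0$, contains at most $4nh$ of the values $p_t-B/2$ in expectation. The function $F_0+ch^{\bar m}g'((\cdot-z_0)/h)$ is an admissible noise law, since $\int g'=0$. Its divergence from $F_0$ is $O(c^2nh^{2\bar m+1})=O(c^2)$, and the separation is of order $h^{\bar m-k}$. This gives the exponents $r/(2m+1)$ for $m\ge1$ and $1/3$ for $m<1$.

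Now let $m<1$. Under uniform pricing, compare $F_{A,0}$ and $F_{A,\pi}$ with $\omega=1$ and $A=cn^{-1/(2m+1)}$. The divergence is $O(nA^{2m+1})$, and the separation is of order $A^m$.

Finally, let $h=cn^{-1/2}$ and $F=(1-h^m)F_0+h^mF_0(\cdot/h)$. The distribution $F+hg$ has mean $-h_1$, where $h_1=h\int g$. Compare $(B/2,F)$ with $(B/2-h_1,\tilde F)$, where $\tilde F=(F+hg)(\cdot-h_1)$ has mean zero. At every price the purchase probabilities differ by at most $h$, so the divergence is $O(c^2)$. On the other hand,
\[
F(0)-\tilde F(0)\ge h^m\big(F_0(0)-F_0(-h_1/h)\big)-h\gtrsim n^{-m/2}. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:ls}}

The bound on the counts follows from Chernoff's inequality. Rescale a cube to $[0,1]^d$, and let $\varphi$ be the vector of monomials. Given the count, the points are i.i.d.\ with density at least $1/4$. So the mean of $\Sigma=n_c^{-1}\sum_t\varphi(x_t)\varphi(x_t)^\top$ has smallest eigenvalue at least $c$. By Hoeffding's inequality, with high probability $\Sigma$ has smallest eigenvalue at least $c/2$ in every cube. The formula $l_t(x)=n_c^{-1}\varphi(x)^\top\Sigma^{-1}\varphi(x_t)$ gives the claims about the weights.

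Polynomial reproduction bounds the bias of the fit by $CH^\beta$. Hoeffding's inequality, applied to the coordinates of $n_c^{-1}\sum_t\varphi(x_t)(By_t-\mu(x_t))$, bounds its stochastic error uniformly by $C\sqrt{\log n/(nH^d)}$. For $H=n^{-1/(2\beta+d)}$ the sum is at most $\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:mom}}

\emph{Known $q$.} Let $H=n^{-2/(4\beta+d)}$. The kernel $\Pi$ is $O(H^{-d})$ and vanishes unless its arguments share a cube. By Hoeffding's decomposition, each $U$-statistic has variance $O(n^{-1}+n^{-2}H^{-d})$. With $\mu_j(x)=\EE[v^j\mid x]$, its bias is $-\langle\mu-\Pi\mu,\mu_j-\Pi\mu_j\rangle$. This is $O(H^{2\beta})$, because $\mu_1=\mu$ and $\mu_2=\mu^2+\gamma_2$ are $\beta$-H\"older. Both $H^{2\beta}$ and $n^{-1}H^{-d/2}$ are of order $n^{-\lambda}$.

\emph{Unknown $q$.} Work on the event of Lemma~\ref{lem:ls} for both halves. The coefficients of $T$ then have bounded absolute sum, so the surrogates are bounded and $2\le S\le C$. Let $T_0$ be the mean of $T$ given the contexts. Since $T$ annihilates polynomials, we may replace $\mu$ in $T_0$ by its Taylor remainder on the cube. That remainder is $O(H^\beta)$, and its increment between $x$ and $x'$ is $O(H^\beta N^{-\beta_1})$. Also $\sum_t|l_t(x)-l_t(x')|\le C/N$. Hence $|T_0|\le CH^\beta N^{-\beta_1}$.

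The coefficients of $v$ and $v'$ in $T$ are $1$ and $-1$. So, given the contexts,
\[
\EE T^2=\gamma_2S+T_0^2,\qquad \EE[T^2\bar v]=\gamma_3+(\gamma_2S+T_0^2)\,\EE\bar v .
\]
Given the assignment of customers to cubes, the cubes are kept independently, each with probability at least $N^{-d}$ by the Cauchy--Schwarz inequality. As $(HN)^{-d}$ exceeds a positive power of $n$, at least $c(HN)^{-d}$ cubes are kept with high probability. Different cubes use different customers, so both estimators have expected error
\[
O\big(H^{2\beta}N^{-2\beta_1}+(HN)^{d/2}\big)=\tO(n^{-1/2}+n^{-\lambda}). \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:signed}}

\noindent\emph{Step 1. Truncated interpolation.}
This step follows the idea of \citet{aronow2026}. Fix $1\le l\le J$. Choose a smooth $\zeta\ge0$, supported in an annulus, with $\sum_{i\ge0}\zeta(2^iz)=1$ for $0<|z|\le2\sqrt d$. Define
\[
L_t(y)=\prod_{t'\ne t}\frac{\langle y-x_{t'},x_t-x_{t'}\rangle}{|x_t-x_{t'}|^2},\qquad
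w_t=\sum_{(i_{t'})}\ \prod_{t'\ne t}\zeta\big(2^{i_{t'}}(x_t-x_{t'})\big),
\]
where the sum is over nonnegative integers with $\prod_{t'}2^{i_{t'}}\le R$. Without this restriction the sum would equal $1$. A nonzero term has $2^{i_{t'}}\le C/|x_t-x_{t'}|$ for all $t'$, so the $w_t$ have the stated properties. The function
\[
\Gamma_l(x;y,y')=\sum_tw_tL_t(y)L_t(y')
\]
is symmetric in $x_1,\dots,x_l$ and in $(y,y')$, and $\Gamma_l(x;x_t,x_{t'})=w_t\one\{t=t'\}$.

Each function $\zeta(2^iz)z_\alpha z_{\alpha'}/|z|^4$ is $4^i$ times a dilate of a fixed function in $C_c^\infty$. Its Fourier transform therefore has $L^1$ norm $O(4^i)$. Apply Fourier inversion at $z=x_t-x_{t'}$ and expand in sines and cosines. This writes the coefficient of each monomial in $(y,y')$ as an integral of products of bounded functions of the single points $x_t$. Polarizing the symmetric dependence on $(y,y')$, we obtain
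\[
\Gamma_l(x;y,y')=\int\prod_{t\le l}\psi_t(x_t)\,P(y)P(y')\,d\Xi_l(\psi_1,\dots,\psi_l,P).
\]
Here $|\psi_t|\le1$ and $|P|\le1$ on $[-1,1]^d$, and the signed measure $\Xi_l$ has total variation at most $CR^2(\log R)^J$.

\medskip\noindent\emph{Step 2. A single function $a$.}
For $s\in\RR^{l+1}$ put $a_s=s_0+\sum_{t\le l}s_t\psi_t$. For $l'\le J$, the product $\prod_{t\le l'}a_s(x_t)$ is a homogeneous polynomial in $s$ of degree $l'$. Its coefficient of $s_1\cdots s_l$ is zero if $l'\ne l$. If $l'=l$, it is the sum of $\prod_t\psi_t(x_{\sigma(t)})$ over all permutations $\sigma$.

On polynomials of degree at most $J$, this coefficient is a fixed finite linear combination of evaluations at points of any given open set. Choose these points so close to $(1-c_*/2,0,\dots,0)$ that $1-c_*\le a_s\le1$. Apply the combination, integrate against $\Xi_l/l!$, and sum over $l\le J$. By the symmetry of $\Gamma_l$, the resulting measure on pairs $(a,P)$ satisfies \eqref{eq:signed} for $i=2$ and every $0\le l\le J$.

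\medskip\noindent\emph{Step 3. The other powers.}
By the Vandermonde identity, there is a finitely supported signed measure on $[-1,1]$ whose $i$-th moment is $\one\{i=2\}$ for $0\le i\le J$. Replace $P$ by $\vartheta P$ and integrate $\vartheta$ against it. This gives \eqref{eq:signed} for all $i$. Steps 2 and 3 multiply the total variation by a constant. \qed

\end{document}
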